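# Exact learning rates of the rescaled pure greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case learning exponent of the rescaled pure greedy algorithm (RPGA) in kernel regression, under a capacity condition of exponent $0<p<2$. Up to arbitrarily small powers of $n$, the excess error at the best stopping time is $n^{-(2+2p)/(2+5p)}$ when the kernel is centered at the sample points, and $n^{-2/(2+3p)}$ when all centers are allowed. Both rates are slower than $n^{-2/(2+p)}$, which the orthogonal greedy algorithm attains in the first setting. The loss comes from the rescaling step. We prove that the product of the rescaling factors can grow almost like the reciprocal of the squared error, and essentially no faster, and that this growth amplifies noise fitted in early iterations.

**Keywords:** rescaled pure greedy algorithm; early stopping; covering number; learning rate; lower bound

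## 1. Introduction and assumptions

Greedy algorithms are attractive in regression because their iterations are cheap. Petrova's rescaled pure greedy algorithm (RPGA) [1] is among the cheapest. It adds one scalar multiplication to each step of the pure greedy algorithm, and thereby matches the general $O(m^{-1/2})$ approximation rate of the orthogonal greedy algorithm (OGA). Guo and Cai [2] studied it as a learning method and argued that this economy costs nothing in generalization. We show that there is a cost, and we compute its exponent.

Let $X$ be a compact metric space. Let $\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$ and $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$ for the empirical inner product. The vector of outputs is denoted by $y$, and $\pi_M$ denotes truncation to $[-M,M]$.

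For a kernel $K:X\times X\to\mathbb R$, not necessarily symmetric or definite, put $K_u=K(u,\cdot)$. We consider the *sample dictionary* and the *full dictionary*,
$$\{\pm K_{x_i}/\|K_{x_i}\|_n:1\le i\le n\},\qquad \{\pm K_u/\|K_u\|_n:u\in X\}.$$

**Definition 1** (RPGA). *Given a dictionary $\mathcal D$, set $f_0=0$. For $m\ge1$, let $\varphi_m$ maximize $\langle y-f_{m-1},\varphi\rangle_n$ over $\mathcal D$, let $\lambda_m$ be the maximum, and put*
$$\hat f_m=f_{m-1}+\lambda_m\varphi_m,\qquad s_m=\frac{\langle y,\hat f_m\rangle_n}{\|\hat f_m\|_n^2},\qquad f_m=s_m\hat f_m. \tag{1.1}$$

Maximizers are assumed to exist, and ties may be broken in any way.

Barron et al. [3] proved the learning rate $(\log n/n)^{1/2}$ for the orthogonal and relaxed greedy algorithms by counting iterations. The RPGA obeys a deterministic estimate of the same kind as theirs [1,4], but that method cannot go beyond $n^{-1/2}$. Siegel and Xu [5] showed that the OGA accelerates when the convex hull of the dictionary has small entropy, although its coefficients may be unbounded. Zhang, Ye and Xing [6] obtained rates close to $n^{-1}$ for an RPGA-based scheme with infinitely smooth kernels.

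For independent samples and the best approximation exponent, the bound in [2] is $n^{-2/(2+p)}$, as in [7]. It relies on a rule that stops at an index $k\ge n$ with
$$\|y-f_k\|_n^2+\|f_k\|_{l_1}\le\|y\|_n^2. \tag{1.2}$$
This rule supplies a bound on the coefficients, but it is not shown that the rule is ever met. The growth of the coefficients is the question we settle here.

Let $B_1$ be the absolutely convex hull of $\{K_u:u\in X\}$. Let $\mathcal N_2(\mathcal F,\epsilon)$ be the supremum, over all finite sets of points, of the empirical $L^2$ covering number of $\mathcal F$. Fix $M,B\ge1$ and $0<p<2$.

**Output assumption.** $|y|\le M$ almost surely, and $\|f_\rho\|\ge1/M$.

**Capacity assumption.** $\|K_u\|=1$ for all $u$, $|K|\le\log^3n$, and
$$\log\mathcal N_2(B_1,\epsilon)\le(\log^3n)\,\epsilon^{-p},\qquad\forall\epsilon>0. \tag{1.3}$$

**Approximation assumption.** With confidence $1-1/n$ there is a function $h=\sum_l\alpha_lK_{u_l}$, with centers from the dictionary in use, such that
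$$\sum_l|\alpha_l|\le B,\qquad\|h-f_\rho\|_n^2\le n^{-2/(2+p)}. \tag{1.4}$$

Normalizing $K_u$ does not affect the algorithm. Thus a fixed kernel with $0<k_0\le K\le k_1$ and capacity exponent $p$, as in [2], is covered for large $n$. We allow logarithmic factors because we are concerned with exponents. Condition (1.4) corresponds to the approximation exponent $q=1$ in [2], with the approximant taken from the dictionary actually used.

Section 2 states the results. Sections 3 and 4 estimate the rescaling factors and the sample error. Section 5 constructs the worst-case kernels, and Section 6 completes the proofs.

## 2. Error decomposition and main results

With $h$ as in (1.4), every $f$ satisfies
$$\|f-h\|_n^2=\mathcal H(f)+\mathcal S(f), \tag{2.1}$$
where
$$\mathcal H(f)=\|y-f\|_n^2-\|y-h\|_n^2,\qquad\mathcal S(f)=2\langle y-h,f-h\rangle_n$$
are the hypothesis error and the sample error. The algorithm decreases $\mathcal H$ at every step. The size of $\mathcal S$ depends on the coefficients of $f_m$, and hence on the products of the factors $s_m$. Define
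$$\vartheta=\frac{2+2p}{2+5p}\ \text{ for the sample dictionary},\qquad\vartheta=\frac2{2+3p}\ \text{ for the full dictionary}.$$

**Theorem 1.** *Let the three assumptions hold, let $\varepsilon>0$, and let $n\ge n_0(p,M,B,\varepsilon)$. With confidence $1-5/n$, the RPGA satisfies*
$$\min_{m\le n}\|\pi_M(f_m)-f_\rho\|^2\le n^{-\vartheta+\varepsilon}. \tag{2.2}$$
*If $m\le n$ is chosen to minimize the error on an independent validation sample of size $n$, the same bound holds in expectation.*

*For comparison, the truncated OGA with $\lceil n^{p/(2+p)}\rceil$ steps on the sample dictionary has excess error at most $n^{-2/(2+p)+\varepsilon}$, with the same confidence.*

**Theorem 2.** *Fix $0<p<2$, $\varepsilon>0$ and either dictionary. There is a constant $B$ with the following property. For every large $n$ there are a finite space $X$, a kernel $K$ and a distribution $\rho$ satisfying the three assumptions with $M=2$, for which*
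$$\inf_{m\ge0}\|\pi_M(f_m)-f_\rho\|^2\ge n^{-\vartheta-\varepsilon} \tag{2.3}$$
*with probability tending to one as $n\to\infty$.*

Hence $\vartheta$ is the exact worst-case exponent of the RPGA, and no stopping rule improves it. For every $0<p<2$, both values of $\vartheta$ are smaller than $2/(2+p)$. At $p=1$, the OGA achieves the exponent $2/3$, whereas the RPGA has $4/7$ on the sample dictionary and $2/5$ on the full one. On the sample dictionary the RPGA always beats $n^{-1/2}$. On the full dictionary it is slower than $n^{-1/2}$ when $p>2/3$.

The proof also shows that, on the problems of Theorem 2, the rule (1.2) is never met, with probability tending to one.

Our examples depend on $n$, use the logarithmic allowance in the capacity assumption, and have kernels that change sign. We do not claim a lower bound for a single fixed positive kernel. Independent sampling is a special case of the sampling model of [2], so Theorem 2 applies to that model too. Theorem 1 is proved only for independent samples.

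## 3. Estimates for the rescaling factors

In this section the RPGA runs in an arbitrary Hilbert space, whose norm we write as $\|\cdot\|$, with a symmetric dictionary of unit vectors. Let $\|f\|_1$ be the infimum of the $l_1$ norms of the coefficients of $f$. Assume that $\|y\|\le M$, $\|h\|_1\le B$ and $\|f_1\|\ge b>0$. Put
$$a_m=\mathcal H(f_m),\qquad t_m=\sum_{l\le m}\lambda_l,\qquad P_m=\prod_{l\le m}s_l.$$
As in the analysis of boosting [8], we regard $t_m$ as time.

We first recall the standard estimates [1,3]. Since $y-f_m\perp f_m$, every $g$ satisfies
$$2\langle y-f_m,g\rangle=a_m-\mathcal H(g)+\|f_m-g\|^2. \tag{3.1}$$
From (1.1), and from (3.1) with $g=h$, we get
$$a_{m-1}-a_m\ge\lambda_m^2,\qquad\lambda_m\ge a_{m-1}/(2B). \tag{3.2}$$
Consequently, whenever $a_k>0$ and $j\le k$,
$$a_k\le4B^2/k,\qquad t_k-t_j\le2B\log(a_j/a_k). \tag{3.3}$$

Direct computation gives $s_m-1=-\lambda_m\langle\varphi_m,f_{m-1}\rangle/\|\hat f_m\|^2$. The inequality $\|y-\hat f_m\|^2\le\|y\|^2-b^2$ implies $s_m>1/2$ and $\|\hat f_m\|\ge b^2/(2M)$. Therefore
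$$|\log s_m|\le C_0\lambda_m,\qquad C_0=C_0(M,b). \tag{3.4}$$
Finally, (1.1) gives
$$\frac{f_k}{P_k}-\frac{f_j}{P_j}=\sum_{j<l\le k}\frac{\lambda_l}{P_{l-1}}\varphi_l. \tag{3.5}$$

Together, (3.3) and (3.4) bound $P_k/P_j$ by $(a_j/a_k)^{2BC_0}$. To obtain a universal exponent we read (3.5) backwards. If $P$ grows quickly after step $i$, then $f_i$ is close to a combination of *later* atoms with small coefficients. This forces the *earlier* steps to be long.

**Proposition 3.** *For each $\varepsilon>0$ there are $\beta,C>0$, depending only on $\varepsilon,M,B,b$, with the following property. If*
$$a_m>0\quad\text{and}\quad|\mathcal S(f_m)|\le\beta a_m\qquad(1\le m\le T), \tag{3.6}$$
*then for $1\le j\le k\le T$,*
$$\frac{P_k}{P_j}+\Big\|f_{k+1}-\frac{P_{k+1}}{P_j}f_j\Big\|_1\le C\Big(\frac{a_j}{a_k}\Big)^{1+\varepsilon}. \tag{3.7}$$

*Proof.* Let $\kappa_j$ be the least $\kappa\ge0$ such that
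$$\log(P_k/P_i)\le\kappa(t_k-t_i)+\log(1/\beta)\qquad(j\le i\le k\le T). \tag{3.8}$$
The sequence $\kappa_j$ is nonincreasing and bounded by $C_0$. We claim that, for small $\beta$ and $1\le m<j\le T$,
$$a_j\le\beta a_m\quad\Longrightarrow\quad\kappa_ja_m\le(1+C_1\sqrt\beta)\lambda_{m+1}, \tag{3.9}$$
with $C_1=C_1(M,b)$.

We may assume $\kappa=\kappa_j>0$. Then (3.8) is an equality for some pair $i<k$, and in particular $P_i/P_k\le\beta$. Subtracting (3.8) for the pair $(l,k)$ gives $P_l/P_i\ge e^{\kappa(t_l-t_i)}$ for $i\le l\le k$. Also $\lambda_l^2\le a_j\le\beta M^2$ for $i<l\le k$. By (3.5), the element $g=f_i-(P_i/P_k)f_k$ therefore satisfies
$$\|g\|_1\le\sum_{i<l\le k}\lambda_le^{-\kappa(t_{l-1}-t_i)}\le e^{C_0M\sqrt\beta}/\kappa .$$
For $j\le l\le T$, (2.1) and (3.6) give $\|f_m-f_l\|^2=(1+O(\sqrt\beta))a_m$. By (3.1), $\langle y-f_m,f_l\rangle=(1+O(\sqrt\beta))a_m$. Thus
$$\lambda_{m+1}\|g\|_1\ge\langle y-f_m,g\rangle=(1+O(\sqrt\beta))a_m,$$
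which proves (3.9).

Now take $R\ge1/\beta$ and divide $\{1,\dots,T\}$ into the intervals
$$I_\nu=\{m:M^2R^{-\nu-1}<a_m\le M^2R^{-\nu}\},\qquad\nu\ge0.$$
Let $\kappa^{(\nu)}=\kappa_j$ for the first $j\le T$ with $a_j\le M^2R^{-\nu}$, and let $\kappa^{(\nu)}=0$ if there is no such $j$. For $i\le k$ in $I_\nu$, (3.9) and the first part of (3.2) give
$$\kappa^{(\nu+2)}(t_k-t_i)\le(1+C_1\sqrt\beta)\log(a_i/a_k).$$
Combining this with (3.8) and (3.3), we obtain
$$\log\frac{P_k}{P_i}\le(1+C_1\sqrt\beta)\log\frac{a_i}{a_k}+2B\big(\kappa^{(\nu)}-\kappa^{(\nu+2)}\big)\log R+\log\frac1\beta .$$

An arbitrary range $[j,k]$ meets at most $2+\log(a_j/a_k)/\log R$ intervals. A step between two intervals adds at most $C_0M$ to $\log P$, and the differences $\kappa^{(\nu)}-\kappa^{(\nu+2)}$ sum to at most $2C_0$. Hence
$$\log\frac{P_k}{P_j}\le\Big(1+C_1\sqrt\beta+\frac{\log(1/\beta)+C_0M}{\log R}\Big)\log\frac{a_j}{a_k}+C .$$
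Choose $\beta$ small and then $R$ large, so that $P_k/P_j\le C(a_j/a_k)^{1+\varepsilon/2}$. By (3.3)–(3.5), the second term of (3.7) is at most
$$C(a_j/a_k)^{1+\varepsilon/2}\big(M+2B\log(a_j/a_k)\big).$$
This proves (3.7). ∎

For noiseless data $y=h$, (3.7) gives $\|f_m\|_1\le C\|h-f_m\|^{-2-2\varepsilon}$. Propositions 5 and 6 below show that the exponent in (3.7) cannot be replaced by any number less than $1$.

## 4. Estimates for the sample error

Let $\Sigma_N$ be the set of linear combinations of at most $N$ of the functions $K_{x_i}$, with $\Sigma_0=\{0\}$. We use the following inequality [9, Theorem 11.2].

**Lemma 4.1.** *If the functions in a class $\mathcal G$ are bounded by $2M$, then*
$$\mathrm{Prob}\{\exists g\in\mathcal G:\|g\|>2\|g\|_n+\delta\}\le3\,\mathcal N_2\big(\mathcal G,\sqrt2\,\delta/24\big)\exp\Big(-\frac{n\delta^2}{288(2M)^2}\Big).$$

**Proposition 4.** *Let the three assumptions hold, and fix $\tau>0$. Suppose that $N\ge0$, $L\ge B$ and $0<\delta\le1$ satisfy*
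$$N+(L/\delta)^p\le n^{1-\tau}\delta^2. \tag{4.1}$$
*For large $n$, with confidence $1-5/n$, the function $h$ exists, $\|h\|_n\ge1/(2M)$, and $\frac12\le\|K_u\|_n\le2$ for all $u$. Moreover, uniformly in $f\in\Sigma_N+LB_1$,*
$$|\mathcal S(f)|\le o(1)\max\{\delta^2,\mathcal H(f)\},\qquad\|\pi_M(f)-f_\rho\|^2\le C\max\{\delta^2,\mathcal H(f)\}. \tag{4.2}$$

*Proof.* By (4.1) and (1.4), $n\delta^2\ge n^\tau$ and $\|h-f_\rho\|_n=o(\delta)$. The bound on $\|h\|_n$ then follows from Hoeffding's inequality for $f_\rho^2$. The uniform deviation inequality [9, Theorem 9.1], applied to $\{K_u^2\}$, bounds the probability that $\sup_u|\|K_u\|_n^2-1|>1/2$ by $8\exp(C\log^9n-n/(C\log^{12}n))$.

Condition on the inputs, and let $\mathcal F=\Sigma_N+2LB_1$. The set $\Sigma_N$ is a union of at most $n^N$ subspaces $V$ of dimension at most $N$. Splitting an element of $V+2LB_1$ into its projections on $V$ and $V^\perp$ shows that, for $\epsilon\le\delta$, the set $\{g\in\mathcal F:\|g\|_n\le\delta\}$ has $\epsilon$-entropy at most
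$$N\log(Cn\delta/\epsilon)+C(\log^3n)(L/\epsilon)^p.$$
The variables $y_i-f_\rho(x_i)$ are independent, centered and bounded. Dudley's inequality in its tail form [10, Theorem 8.1.6] shows that, with confidence $1-1/n$, on this set
$$|\langle y-f_\rho,g\rangle_n|\le C\delta n^{-1/2}(\log^2n)\big(N+(L/\delta)^p\big)^{1/2}=o(\delta^2).$$
Since $\mathcal F$ is star-shaped, the left side is at most $o(1)\max\{\delta^2,\|g\|_n^2\}$ on all of $\mathcal F$. Take $g=f-h$, and use $\|h-f_\rho\|_n=o(\delta)$ and (2.1). This gives the first part of (4.2), and also $\|f-h\|_n^2\le2\max\{\delta^2,\mathcal H(f)\}$.

For the second part, fix $N$ indices and condition on their inputs, which determine $V$. Cover $LB_1$ by (1.3). For each center $g$, the class $\pi_M(g+V)$ has pseudo-dimension at most $N$, so its $\epsilon$-entropy is at most $C(N+1)\log(CM/\epsilon)$ [9, Chapter 9]. Apply Lemma 4.1 to $\pi_M(V+LB_1)-f_\rho$ and the remaining $n-N$ inputs. By (4.1), a union bound over the index sets gives, with confidence $1-1/n$,
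$$\|\pi_M(f)-f_\rho\|\le3\|f-f_\rho\|_n+\delta,\qquad\forall f\in\Sigma_N+LB_1.$$
This completes the proof. ∎

## 5. Estimates for a worst-case kernel

The construction has two parts. The first forces $P_m$ to grow like $a_m^{-\gamma}$, with $\gamma$ close to $1$. The second makes the early steps pick up a tiny component correlated with the noise. Rescaling enlarges this component, so that overfitting begins before the signal has been fitted.

Worst-case dictionaries for the pure greedy algorithm were built in [11,12]. The device of hiding the target in a pair of atoms also appears in [5, Proposition 1].

### 5.1. Two lemmas

For $3/4<\gamma\le1$ put
$$A=\frac{2+2\gamma}{1+2\gamma},\qquad\Lambda=\frac\gamma{\sqrt{1+2\gamma}},\qquad Z_0=\frac A{2\sqrt{1+2\gamma}},\qquad\omega_0=\frac\gamma{1+2\gamma}.$$
For parameters $A',\Lambda',Z,\omega$ and $0\le x\le1$, define
$$\Psi(x)=\sqrt{(A'-x)\big[\Lambda'^2(A'-x)-x+2(1-\omega)x^{1+\gamma}\big]},\qquad\Phi(x)=Zx+\Psi(x).$$
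If $A'=A$, $\Lambda'=\Lambda$ and $|\omega|\le\omega_0$, substitution gives
$$\Psi(0)=2\gamma Z_0,\qquad\Psi(1)\ge Z_0. \tag{5.1}$$

**Lemma 5.1.** *For every $\gamma<1$ sufficiently close to $1$ there is $\kappa\in(0,1/10)$ such that*
$$\Phi(x)\le\Phi(1)-\kappa(1-x),\qquad0\le x\le1,$$
*whenever $A',\Lambda',Z$ are within $\kappa$ of $A,\Lambda,Z_0$ and $|\omega|\le\omega_0+\kappa$.*

*Proof.* First let $(A',\Lambda',Z)=(A,\Lambda,Z_0)$ and $|\omega|\le\omega_0$. At $\gamma=1$,
$$\Psi(x)^2/Z_0^2=(4-3x)\big(1-3x+(s^2+2)x^2\big)>0,$$
where $s\in[1,2]$ is defined by $s^2+2=\frac92(1-\omega)$. With $t=1-x$, expansion gives
$$(s+t)^2-\frac{\Psi(x)^2}{Z_0^2}=t\Big[(1-t)(2+9t)+(s-1)\big(2-(s+1)(1-5t+3t^2)\big)\Big].$$
Since $1-5t+3t^2\le1-t$, the second term in the bracket is at least $-(1-t)$. So the right side is at least $t(1-t)$. It follows that
$$Q(x):=\frac{\Phi(1)-\Phi(x)}{1-x}\ge\frac{Z_0x}6,$$
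where $Q(1)=\Phi'(1)$. Also $\Phi'(0)=-11Z_0/4$.

Both $Q$ and $\Phi'$ are jointly continuous in $x$ and all the parameters. Hence there is $x_0>0$ such that, for $\gamma$ near $1$, $\Phi$ decreases on $[0,x_0]$ and $Q>0$ on $[x_0,1]$. For $\gamma<1$, (5.1) gives $\Phi(0)<\Phi(1)$, so $Q>0$ on all of $[0,1]$. Compactness and continuity now provide $\kappa$. ∎

**Lemma 5.2.** *For large $n$ and $N\le n$, there are $D=O(\log n)$ and $z_1,\dots,z_{N+1}\in\mathbb R^D$ such that*
$$|z_i|^2=\tfrac12,\qquad z_i\perp z_{i+1},\qquad|\langle z_i,z_k\rangle|\le\tfrac1{20}\quad(i\ne k).$$
*Moreover, with $d_i=z_i-z_{i+1}$, every product of $\lceil\log^3n\rceil$ consecutive projections $I-d_id_i^\top$ has norm at most $1/2$.*

*Proof.* Choose $z_{i+1}$ uniformly on the sphere of radius $2^{-1/2}$ in $z_i^\perp$. Take $D=\lceil C\log n\rceil$ with $C$ large. Concentration on the sphere gives the bounds on the inner products with probability $1-o(1)$.

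For any vector $x$ determined by $z_1,\dots,z_i$, the conditional mean of $\langle x,d_i\rangle^2$ is at least $|x|^2/(2D)$. As in the analysis of the randomized Kaczmarz method [13], a product of $k$ consecutive projections therefore has mean squared Hilbert–Schmidt norm at most $De^{-k/(2D)}$. Markov's inequality and a union bound finish the proof. ∎

### 5.2. The construction

**Parameters.** Fix $0<\nu<1-\vartheta$. We then choose, in this order, $\gamma<1$ close to $1$, $\kappa$ from Lemma 5.1, a small $c>0$, and a large integer $W$. Constants in $\lesssim$ and $\asymp$ may depend on these choices, but not on $n$ or the step number. The same applies to the exponent $\tau>0$, which may change from line to line.

Let $N\asymp n^\nu$ be a power of $2$, and set
$$\delta^2=\frac Nn,\qquad Z=Z_0-\kappa,\qquad\Delta=c^{3/2},\qquad b_j=\frac{e^{-j\Delta}}{\log^2n},\qquad\Pi(a)=\Big(\frac{b_0}a\Big)^\gamma.$$
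Let $J\asymp\log n$ be the last index with $b_J\ge\delta^2$. In the full case put $\mu_0=1/N$ and $N_1=N$. In the sample case put
$$\sigma=\frac{\log n}{\sqrt N},\qquad\mu_0=\frac1{\Pi(1/N)\,N\log n},\qquad N_1=\lfloor\sigma^{-2}\rfloor.$$
In both cases define $\eta$ by
$$\eta\mu_0\Pi(\delta^2)=n^{-1/2}\log^{-2}n. \tag{5.2}$$
In the full case $\nu<3/4$ and $\eta\le Nn^{-1/2}(N/n)^\gamma$. In the sample case $\nu<1/2$ and $\eta\le Nn^{-1/2}(N^2/n)^\gamma$. Since $\nu<1-\vartheta$, taking $\gamma$ close to $1$ gives
$$\eta\le N^{1/2-1/p},\qquad\eta n^{-1/2}\le n^{-\tau}\delta^2. \tag{5.3}$$
The first of these inequalities is where the value of $\vartheta$ enters.

**The distribution.** Partition the input space into the following cells.

- One cell has probability $1/2$. Its normalized indicator is $e_0$.
- There are $O(\log n)$ equiprobable cells of total probability $1/4$. Their normalized indicators are $e_1,\dots,e_{J+1}$, $w_0,\dots,w_J$ and $v,v_1,\dots,v_D$. We identify $\mathbb R^D$ with the span of $v_1,\dots,v_D$.
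- There are $N$ equiprobable *hidden* cells of total probability $1/4$. They carry an orthonormal Walsh basis $g_1,\dots,g_N$, with $|g_i|\le2$.

Put $\alpha_j=\sqrt{b_{j-1}-b_j}$ for $j\le J$ and $\alpha_{J+1}=\sqrt{b_J}$. Define
$$h_j=e_0+\sum_{i=1}^j\alpha_ie_i,\qquad f_\rho=h_{J+1}+cZ\sum_{j=1}^Jb_jw_j.$$
Let $y=f_\rho(x)+\xi$, where $\xi$ is an independent random sign on the hidden cells and is zero elsewhere.

**The atoms.** Let $\ell$ be the linear functional with $\ell(h_j)=e^{\gamma j\Delta}$ for $0\le j\le J$ that vanishes on all basis vectors other than $e_0,\dots,e_J$. Let $V_j$ be a symmetric $c^2$-net of the unit sphere of $\mathrm{span}\{e_i:\max(0,j-W)<i\le j\}$. We take it to contain $e_j$ and to have cardinality bounded in terms of $c$ and $W$.

Before normalization, the atoms are the following.

- *Level $j$ atoms*, for $1\le j\le J$: $\ \pm w_j+c\sqrt{b_j}\,\big(u-\ell(u)e^{-\gamma j\Delta}h_j\big)$ with $u\in V_j$.
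- *Reserve atoms*: $\ \pm w_0+\frac c{10}f_\rho$ and $\pm w_0+\frac c{10}h_J$.
- *Starters*: in the full case, $h_W+\frac\eta N\sum_i\varsigma_ig_i$ with $\varsigma\in\{\pm1\}^N$. In the sample case there is one starter, $h_W-\mu_0(v/\sigma+2z_1)$.
- *Clock atoms*, in the sample case only: $d_i+\sigma v\pm\eta g_i$ for $1\le i\le N$, and $v_1,\dots,v_D$.

Level atoms and clock atoms lie in $\ker\ell$.

A point of $X$ is a pair consisting of a cell and an independent, uniformly distributed label from this list of atoms. We give $X$ the discrete metric. The function $K_u$ is the atom named by the label of $u$, normalized in $L^2_{\rho_X}$.

**The assumptions.** We have $|y|\le2$ and $\|f_\rho\|\ge1$. In the sample case there are $O(N)$ labels, so all of them occur with confidence $1-1/n$. The reserve atoms then give (1.4) with $h=f_\rho$ and $B=11/c$.

Off the hidden cells, $B_1$ has dimension $O(\log n)$ and is uniformly bounded by $O(\sqrt{\log n})$. This part has entropy $\lesssim(\log^2n)\epsilon^{-p}$. The hidden part lies in the absolutely convex hull of $\{2\eta g_i\}$. For $\epsilon\ge N^{-1/p}$, Maurey's sampling bound [10, Corollary 0.0.4] and (5.3) give it entropy $\lesssim\eta^2\epsilon^{-2}\log n\le\epsilon^{-p}\log n$. For smaller $\epsilon$, the volume bound gives entropy $\lesssim N\log(1/\epsilon)\lesssim\epsilon^{-p}\log n$. Thus the capacity assumption holds for large $n$.

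**A good event.** Put $\xi_i=\langle\xi,g_i\rangle_n$. With probability $1-o(1)$, all labels occur in the sample case, every cell has frequency $1+O(n^{-1/10})$ times its probability, and
$$\max_i|\xi_i|+\max_{i\ne k}|\langle g_i,g_k\rangle_n|\lesssim\sqrt{\frac{\log n}n},\qquad\sum_{i\le N_1}|\xi_i|\ge\frac{N_1}{2\sqrt n}. \tag{5.4}$$
The frequency bounds and the first part of (5.4) follow from Bernstein's inequality. Given the inputs, the last sum has mean at least $(1-o(1))N_1/\sqrt{3n}$ by Khintchine's inequality. It is a convex function of the signs with Lipschitz constant $O(\sqrt{N_1/n})$, so it concentrates [10, Theorem 5.2.16].

We work on this event from now on. The rest of the argument is deterministic.

### 5.3. Growth of the rescaling factors

Let $f_m^{\rm c}$ be the part of $f_m$ in the span of $v,v_1,\dots,v_D$, and let $f_m^{\rm h}=\sum_i\theta_ig_i$ be its hidden part. Let $r$ be the restriction of $f_\rho-f_m$ to the remaining cells. With $h=f_\rho$, we have $a_m=E_m-\Gamma_m$, where
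$$E_m=\|r\|_n^2+\|f_m^{\rm c}\|_n^2,\qquad\Gamma_m=2\langle\xi,f_m^{\rm h}\rangle_n-\|f_m^{\rm h}\|_n^2\lesssim\delta^2\log n .$$
Suppressing $m$, we write
$$r_i=\langle r,e_i\rangle_n,\qquad\zeta_j=\langle r,w_j\rangle_n,\qquad G_j=\langle r,h_j\rangle_n.$$

The *score* of an atom $\phi$ is $|\langle y-f_m,\phi\rangle_n|/\|\phi\|_n$. All atoms have empirical norm $1+O(c^2)$. The best score at level $j$ is therefore
$$(1+O(c^2))(|\zeta_j|+U_j),\qquad U_j=c\sqrt{b_j}\max_{u\in V_j}\big(\langle r,u\rangle_n-\ell(u)e^{-\gamma j\Delta}G_j\big). \tag{5.5}$$

At the first step, starters have score $1+o(1)$ and all other atoms have score $O(c)$. So a starter is selected, and $a_1=(1+o(1))b_W$. For $m\ge2$ it follows that $\|f_m\|_n=1+o(1)$, $\lambda_m=o(1)$ and $|\log s_m|\le2\lambda_m$.

By (3.1), the reserve atoms ensure that $\lambda_{m+1}\ge ca_m/30$. Hence there is a first index $T$ with $a_T\le Ab_J$. For $1\le m'\le m<T$,
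$$t_m-t_{m'}\le\frac{30}c\log\frac{a_{m'}}{a_m},\qquad\sum_{m<l\le T}\frac{\lambda_l}{\Pi(a_{l-1})}\lesssim\frac1{\Pi(a_m)}. \tag{5.6}$$
The second estimate follows from the first by grouping the values $a_{l-1}$ dyadically. For $1\le m<T$, define $j(m)\in[W,J-1]$ by
$$Ab_{j(m)+1}<a_m\le Ab_{j(m)}.$$

**Lemma 5.3.** *For every $m$, with $\lambda=\lambda_{m+1}$ and constants independent of $W$,*
$$|\zeta_j|+|r_0|\lesssim\lambda,\qquad|r_i|\lesssim\frac\lambda{\sqrt{b_{i-1}}}\quad(1\le i\le J+1),\qquad\|f_m^{\rm c}\|_n^2\lesssim\frac{\lambda^2N}{\log n}.$$
*In particular, $E_m\lesssim\lambda^2/\delta^2$.*

*Proof.* The level and reserve atoms come in pairs $\pm w_j+g$. Each pair gives $|\zeta_j|+|\langle r,g\rangle_n|\le2\lambda$. In particular, the reserve atoms give $|G_J|+|G_{J+1}|\lesssim\lambda$.

Take $u=e_j$ at level $j$, and note that $\alpha_jr_j=G_j-G_{j-1}$ and $\alpha_j\ell(e_j)e^{-\gamma j\Delta}=1-e^{-\gamma\Delta}$. We obtain
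$$|e^{-\gamma\Delta}G_j-G_{j-1}|\lesssim\lambda.$$
Backward recursion gives $|G_j|\lesssim\lambda$ for all $j$, and hence the bounds on $r_0=G_0$ and on $r_i$.

In the full case $f_m^{\rm c}=0$. In the sample case, the clock atoms give $|\langle f_m^{\rm c},v_k\rangle_n|\le2\lambda$ and $|\langle f_m^{\rm c},d_1+\sigma v\rangle_n|\le2\lambda$. So $\|f_m^{\rm c}\|_n^2\lesssim D\lambda^2/\sigma^2$. Since $N\le\delta^{-2}$ in this case, summation gives the last assertion. ∎

Call an index $m$ *regular* if
$$\|\theta\|_2\le\frac\delta{\log n},\qquad\text{and}\qquad\lambda_{m+1}\le a_m\ \Longrightarrow\ \|f_m^{\rm c}\|_n^2\le\frac{a_m}{\sqrt{\log n}}. \tag{5.7}$$

**Proposition 5.** *Suppose that $m<T$ and that $1,\dots,m$ are regular. Then step $m+1$ selects neither a reserve atom nor an atom of level above $j(m)$. Moreover,*
$$P_m\asymp\ell(f_m)\asymp\Pi(a_m),\qquad E_{m+1}\ge\tfrac23a_m. \tag{5.8}$$

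*Proof.* We use induction on $m$. Write $a=a_m$, $\lambda=\lambda_{m+1}$ and $j=j(m)$. In this proof the constants in $O(\cdot)$ are absolute.

By the induction hypothesis, $f_m$ has no component along $w_0$, nor along $e_k$ or $w_k$ for $k>j$. By (5.4) and (5.7), $|\Gamma_m|+\|f_m^{\rm h}\|_n^2=o(a)$. So $E_m=a+o(a)$, and (3.1) gives $\langle r,f_\rho\rangle_n=a+o(a)$. Since $\sum_{i=1}^Jb_i=o(1)$ and $|\zeta_i|\le2\lambda$, it follows that for $j\le k\le J$,
$$G_k=a-b_k+o(a+\lambda). \tag{5.9}$$

*Step 1: the numbers $U_k$.* Define sequences indexed by all integers $i\le k$ as follows. The sequence $\mathbf r_k$ has entries $r_i$ for $i\ge1$ and zeros otherwise. The sequence $\mathbf l_k$ has entries
$$\sqrt{b_k}\,e^{-\gamma(k-i)\Delta}(1-e^{-\gamma\Delta})/\alpha_i.$$
Then $U_k=c\max_{u\in V_k}\langle\sqrt{b_k}\,\mathbf r_k-G_k\mathbf l_k,u\rangle$. Summing a geometric series shows that $\Lambda'=|\mathbf l_k|$ is independent of $k$ and equals $\Lambda+O(\Delta)$. In particular,
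$$U_k\le3cb_j+o(\lambda)\qquad(k\ge j). \tag{5.10}$$

Suppose now that $\lambda\le a$. By Lemma 5.3 and (5.7), $r_0^2+\sum_i\zeta_i^2+\|f_m^{\rm c}\|_n^2=o(a)$; here we use $Jb_0=o(1)$. Put
$$A'=a/b_j=A+O(\Delta),\qquad\omega=\langle\mathbf r_j,\mathbf l_j\rangle/\sqrt{b_j},\qquad x=b_k/b_j.$$
For $k\ge j$, both $G_k$ and $|\mathbf r_k|^2$ equal $b_j(A'-x+o(1))$. Cauchy–Schwarz gives $|\omega|\le\omega_0+O(\Delta)$. Since $r_i=(1+o(1))\alpha_i$ for $i>j$,
$$\langle\mathbf r_k,\mathbf l_k\rangle=\sqrt{b_k}\,\big(1-(1-\omega)x^\gamma+o(1)\big).$$
Expanding the square, we find
$$\big|\sqrt{b_k}\,\mathbf r_k-G_k\mathbf l_k\big|=b_j\big(\Psi(x)+o(1)\big).$$
For $k=j$, Lemma 5.3 shows that the entries with $i\le j-W$ have total norm $\lesssim b_je^{-W\Delta/2}$, with a constant independent of $W$. Choose $W$ so that this norm is at most $c^2b_j$. Together with (5.1), this proves that whenever $\lambda\le a$,
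$$U_k\le cb_j\big(\Psi(x)+o(1)\big),\qquad U_j\ge cb_j\big(\Psi(1)-O(c^2)\big)\ge cb_j\big(Z_0-O(\Delta)\big). \tag{5.11}$$

*Step 2: the coordinate $\zeta_j$.* As part of the induction, we claim that
$$cb_j(Z-o(1))\le|\zeta_j|\le4cb_j. \tag{5.12}$$
This is clear if level $j$ has not yet been used.

Otherwise, let $m'+1\le m$ be the last step that used it. Then $j(m')=j$. At $m'$, (5.10) and (5.12) give $\lambda_{m'+1}\le8cb_j\le a_{m'}$, so (5.11) applies there. The greedy update subtracts $(1+O(c^2))(|\zeta_j|+U_j)$ from $\zeta_j$ in the direction of its sign. Thus, before rescaling, the new value of $|\zeta_j|$ is $U_j+O(c^3b_j)$, with $U_j$ evaluated at $m'$.

From then on, the $w_j$ component of the iterate changes only through rescaling. This component is $O(cb_j)$, and (5.6) gives $|\log(P_m/P_{m'})|\le60\Delta/c=60\sqrt c$. Therefore
$$cb_j\big(Z_0-O(\sqrt c)\big)\le|\zeta_j|\le cb_j\big(3+O(\sqrt c)\big).$$
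This implies (5.12) for small $c$.

*Step 3: the next atom.* Suppose that step $m+1$ selects a reserve atom or an atom of level $k>j$. By (5.9) and (5.10), $\lambda\le8cb_j\le a$. Then (5.5), (5.11) and (5.12) show that some atom of level $j$ has score at least $cb_j(\Phi(1)-O(c^2))$, which exceeds $cb_j/2$.

Reserve atoms have score at most $cb_j/6$. By Lemma 5.1, atoms of level $k>j$ have score at most
$$cb_j\big(\Phi(x)+O(c^2)\big)\le cb_j\big(\Phi(1)-\kappa(1-e^{-\Delta})+O(c^2)\big).$$
Since $\Delta=c^{3/2}$, both possibilities contradict the greedy choice when $c$ is small.

It follows that $f_{m+1}$ has no component along $e_i$ for $i>j$. Hence $E_{m+1}\ge(1-o(1))b_j\ge\frac23a$.

*Step 4: the product $P_m$.* For any value of $\lambda$, we have $|\mathbf r_j|^2\le a-b_j+o(a)$ and $r_0=o(1)$. By Cauchy–Schwarz,
$$|\ell(f_m)-\ell(h_j)|\le\big(\omega_0+O(\Delta)\big)\ell(h_j).$$
As $\omega_0<1/3$, this gives $\ell(f_m)\asymp\Pi(a_m)$.

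Put $q_l=\ell(f_l)/P_l$. Among the atoms used, only the starters lie outside $\ker\ell$. So (3.5) gives
$$|q_l/q_{l-1}-1|\lesssim\lambda_l/\ell(f_{l-1})\asymp\lambda_l/\Pi(a_{l-1})\qquad(2\le l\le m+1).$$
These terms are $o(1)$, and their sum is bounded by (5.6). Hence $q_l\asymp q_1\asymp1$ for $l\le m+1$, which proves (5.8). ∎

### 5.4. Amplification of the noise

**Proposition 6.** *Every index $1\le m<T$ is regular. At the index $T$,*
$$\|f_T^{\rm h}\|_n^2\lesssim\frac{N_1}{n\log^4n},\qquad\langle\xi,f_T^{\rm h}\rangle_n\gtrsim\frac{N_1}{n\log^2n}. \tag{5.13}$$

*Proof.* Let $m\le T$, and suppose that all earlier indices are regular. Then $P_l\asymp\Pi(a_l)$ for $1\le l<m$, and $P_m\lesssim\Pi(\delta^2)$. We shall show that, at the index $m$,
$$\|\theta\|_2^2\lesssim N_1/(n\log^4n), \tag{5.14}$$
and that the second condition of (5.7) holds if $m<T$. This closes the induction. It also gives $\Gamma_m=o(\delta^2)$, so that (5.8) yields
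$$a_m\ge a_{m-1}/2\quad(2\le m\le T),\qquad P_T\asymp\Pi(\delta^2). \tag{5.15}$$

*The full case.* Here $f_m^{\rm c}=0$. By (3.5), (5.6) and (5.2),
$$|\theta_i|\lesssim\frac\eta NP_m\sum_{l\le m}\frac{\lambda_l}{P_{l-1}}\lesssim\frac1{\sqrt n\log^2n}.$$
This gives (5.14).

Suppose that a step up to $T$ selects $\pm h_W+\frac\eta N\sum_i\varsigma_ig_i$. Compare it with the atom that has the same sign of $h_W$ and hidden signs $\operatorname{sgn}\xi_i$. Their norms agree up to a factor $1+O(\eta^2/N)$. The greedy choice, (5.3) and (5.4) therefore give
$$\sum_i\varsigma_i\xi_i\ge\sum_i|\xi_i|-C\sqrt N\|\theta\|_2-C\eta\ge\frac N{3\sqrt n}.$$
Thus every such step contributes positively to $\langle\xi,f_T^{\rm h}\rangle_n$. The first step alone contributes $\gtrsim P_T\eta n^{-1/2}\asymp N/(n\log^2n)$.

*The sample case.* Call step $l\le m$ *early* if $a_{l-1}\ge N^{-5/3}$, and *late* otherwise. We show by induction over the early steps that, if $i-1$ clock atoms have been selected so far, then
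$$-f_l^{\rm c}/P_l=\mu\,(v/\sigma+2z_i+\chi),\qquad\chi\in\mathbb R^D, \tag{5.16}$$
where
$$|\chi|\le\tfrac1{100},\qquad\mu_0e^{-3i\sigma^2}\lesssim\mu\lesssim\mu_0e^{-i\sigma^2},\qquad\|\theta\|_\infty\le n^{-1/2}. \tag{5.17}$$
Before the first clock step, $\chi=0$, $\theta=0$ and $\mu=\mu_0q_l/\ell(h_W)\asymp\mu_0$. Level atoms and rescaling do not change the left side of (5.16). Two kinds of steps remain.

(a) *Clock steps.* Since $\nu<1/2$, (5.4) and (5.17) give
$$|\langle f_l^{\rm h},g_k\rangle_n|\le2|\theta_k|+n^{-1/2-\tau}. \tag{5.18}$$
By (5.3), the inner product of $y-f_l$ with $d_k+\sigma v\pm\eta g_k$ is then
$$P_l\mu\big(1+2\langle z_i,d_k\rangle+\langle\chi,d_k\rangle+O(n^{-\tau})\big)+O(n^{-\tau}\delta^2).$$
The number $1+2\langle z_i,d_k\rangle$ equals $2$ for $k=i$ and lies in $[0,1.2]$ otherwise. The atoms $v_k$ have score at most $1.5P_l\mu$.

A selected atom has score at least $ca_l/30\gtrsim\delta^2$. So a clock atom can be selected only if
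$$P_l\mu\gtrsim a_l. \tag{5.19}$$
The selected clock atom must then be $d_i+\sigma v+\varsigma_i\eta g_i$ for some sign $\varsigma_i$, and it is added with coefficient $P_l\mu(2+\langle\chi,d_i\rangle+O(n^{-\tau}))$.

Thus (5.16) holds again with $i+1$ in place of $i$. The number $\mu$ is multiplied by a factor in $[e^{-3\sigma^2},e^{-\sigma^2}]$, and
$$\chi\ \longmapsto\ (I-d_id_i^\top)\chi+O(n^{-\tau}).$$
Let $\mu^{(i)}$ be the value of $\mu$ just before this step. At a later index $k\le m$, the step contributes to $\theta_i$ an amount of sign $\varsigma_i$ and of size
$$\asymp P_k\eta\mu^{(i)}\lesssim n^{-1/2}e^{-i\sigma^2}\log^{-2}n. \tag{5.20}$$
The list of clock atoms is never exhausted, because (5.19) gives $\mu\gtrsim n^{-2}$ and hence $i\lesssim N/\log n$.

(b) *Starter steps after the first clock step.* Such a step $l+1$ changes $\log\mu$ and $\chi$ by $O(\lambda_{l+1}\mu_0/(P_l\mu))$. As long as the sum of these changes is at most $1$, (5.19) at the latest clock step and (5.8) give $P_l\mu\gtrsim N^{-5/3}$. By (5.6), the sum over all early steps is therefore
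$$\lesssim\mu_0N^{5/3}\log n\le N^{2/3-\gamma}\log^2n\le n^{-\tau}.$$

By Lemma 5.2, the errors in (a) accumulate to $O(n^{-\tau}\log^3n)$. So $|\chi|=o(1)$, and the induction for (5.16)–(5.17) is complete.

By (5.6) and $\gamma>3/4$, the late steps together contribute to $\theta$ a vector of $l_1$ norm
$$\lesssim\eta\,\Pi(\delta^2)/\Pi(N^{-5/3})\le\delta N^{1/2-2\gamma/3}\le n^{-\tau}\delta. \tag{5.21}$$
Now (5.20) and (5.21) imply (5.14).

If $a_m<1/N$, the second condition of (5.7) follows from Lemma 5.3. If $a_m\ge1/N$, then $P_l\mu\lesssim1/(N\log n)$ for all $l\le m$. Hence (5.16) gives $\|f_m^{\rm c}\|_n^2\lesssim1/(N\log^4n)$, which also suffices. This proves regularity, and with it (5.15).

Next, at least $N_1$ of the early steps up to $T$ are clock steps. Otherwise $\mu\asymp\mu_0$ throughout the early steps. Consider those with $a_{l-1}\le1/(N\log n)$. Each of them has
$$\lambda_l\gtrsim P_{l-1}\mu_0\gtrsim1/(N\log n).$$
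By (3.2) their total length is bounded, so $P$ changes over them by a bounded factor. But by (5.15), $a$ decreases over them from order $1/(N\log n)$ to order $\max\{N^{-5/3},\delta^2\}$, that is, by a power of $n$. This contradicts (5.8).

Finally, $\theta_i=0$ before the $i$th clock step, and the greedy choice gives $\varsigma_i(\xi_i-\langle f_l^{\rm h},g_i\rangle_n)\ge0$. By (5.18), $\varsigma_i\xi_i\ge|\xi_i|-2n^{-1/2-\tau}$. For $i\le N_1$, the contribution (5.20) at the index $T$ has size $\asymp n^{-1/2}\log^{-2}n$. Using (5.21) for the late steps, we obtain
$$\langle\xi,f_T^{\rm h}\rangle_n\ge\frac1{C\sqrt n\log^2n}\sum_{i\le N_1}|\xi_i|-n^{-\tau}\delta^2 .$$
Together with (5.4), this proves (5.13). ∎

## 6. Proofs of main results

**Proof of Theorem 1.** We may assume that $\varepsilon$ is small. Put $\delta^2=n^{-\vartheta+\varepsilon}$, and choose
$$N=\lceil n^{1-\vartheta}\rceil,\ \ L=n^{2\vartheta-1}\quad\text{(sample case)},\qquad N=0,\ \ L=n^\vartheta\quad\text{(full case)}.$$
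In both cases the definition of $\vartheta$ gives $(L/\delta)^p\le n^{1-\vartheta}$, so (4.1) holds. Work on the event of Proposition 4. Then $\|h\|_1\le2B$. By (2.1) and (4.2) with $f=0$, $a_0$ is bounded below by a positive constant. By (3.2), so is $\|f_1\|_n=\lambda_1$. Hence Section 3 applies.

Let $T$ be the first index with $a_T\le\delta^2$. By (3.3), $T\le n$. We prove by induction that $f_m\in\Sigma_N+LB_1$ for all $m\le T$. This is clear for $m\le\max\{N,1\}$. If it holds for the indices below $m$, then (4.2) verifies (3.6) for these indices.

In the sample case, apply Proposition 3 with $j=N$ and $k=m-1$. Since $a_N\le16B^2/N$,
$$\|f_m-(P_m/P_N)f_N\|_1\le C(N\delta^2)^{-1-\varepsilon}\le Cn^{(2\vartheta-1-\varepsilon)(1+\varepsilon)}=o(L).$$
In the full case, Proposition 3 with $j=1$, together with (3.4), gives $\|f_m\|_1\le C\delta^{-2-2\varepsilon}=o(L)$. This completes the induction.

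Now (4.2) yields $\|\pi_M(f_T)-f_\rho\|^2\le C\delta^2$. Since $\varepsilon$ is arbitrary, (2.2) follows.

Validation among $n+1$ bounded candidates has expected excess error at most twice the expected error of the best candidate, plus $CM^2\log n/n$ [9, Theorem 7.1]. This gives the second assertion.

For the OGA we use [5, Theorem 1]. It states that if the entropy numbers of the convex hull of the dictionary are at most $k^{-1/p}$, then the $N$th iterate has hypothesis error at most $C_p\|h\|_1^2N^{-2/p}$. The entropy condition holds after we divide the dictionary by a power of $\log n$, and this does not change the iterates. For $N=\lceil n^{p/(2+p)}\rceil$, the hypothesis error is thus at most $n^{-2/(2+p)}$ times a power of $\log n$. Proposition 4 with this $N$, $L=B$ and $\delta^2=n^{-2/(2+p)+\varepsilon/2}$ finishes the proof. ∎

**Proof of Theorem 2.** Use the construction of Section 5 with $\nu>1-\vartheta-\varepsilon/2$. It suffices to show that every truncated iterate has excess error $\gtrsim\delta^2/\log^9n$. This is clear for $m=0$.

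Let $1\le m<T$. By regularity, $E_m\gtrsim\delta^2$. If truncation is inactive off the hidden cells, the excess error is $\gtrsim E_m$. Otherwise the truncated iterate differs from $f_\rho$ by at least $1/2$ on a cell of probability $\gtrsim1/\log n$. The required bound holds in both cases.

For $m\ge T$, put $\Theta=\langle\xi,f_T^{\rm h}\rangle_n$. By (5.13) and (5.4),
$$\delta^2/\log^4n\lesssim\Theta=o(\delta^2),\qquad\|f_T^{\rm h}\|_n^2=o(\Theta).$$
We first show that, for each fixed $t>0$ and large $n$,
$$m\ge T,\quad t_m-t_T\le t\qquad\Longrightarrow\qquad\Gamma_m\ge\Theta_0:=e^{-2t}\Theta. \tag{6.1}$$

For $l>T$, (5.3) and (5.4) give $|\langle\xi,\varphi_l\rangle_n|\le n^{-\tau}\delta^2$. We also have $\langle f_{l-1}^{\rm h},\varphi_l\rangle_n\le n^{-\tau}\delta^2$. In the sample case this holds because the greedy choice of sign makes $\langle\xi-f_{l-1}^{\rm h},\varphi_l\rangle_n\ge0$. In the full case, the hidden part of $\varphi_l$ has norm $\lesssim\eta/\sqrt N$, while $\Gamma_{l-1}\ge-a_T$ forces $\|f_{l-1}^{\rm h}\|_n\lesssim\delta\sqrt{\log n}$.

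Furthermore, $\eta^2\sum_{l>T}\lambda_l^2\lesssim\eta^2\delta^2\log n=o(\Theta)$, and every product of consecutive rescaling factors between $T$ and $m$ lies in $[e^{-2t},e^{2t}]$. Summing the changes over the steps, we get
$$\langle\xi,f_m^{\rm h}\rangle_n=(P_m/P_T)\Theta+o(\Theta),\qquad\|f_m^{\rm h}\|_n^2=o(\Theta).$$
This proves (6.1).

Next we choose $t$ so that $t_m-t_T\le t$ for every $m\ge T$ with $a_m>-\Theta_0/2$. Argue by induction on $m$, and put $u_l=a_l+\Theta_0$. For $T<l\le m$, (6.1) gives $E_{l-1}\ge u_{l-1}$, so Lemma 5.3 gives $\lambda_l\gtrsim\delta\sqrt{u_{l-1}}$. By (3.2),
$$t_m-t_T\le\sum_{T<l\le m}\frac{u_{l-1}-u_l}{\lambda_l}\lesssim\frac1\delta\sum_{T<l\le m}\big(\sqrt{u_{l-1}}-\sqrt{u_l}\big)\le\frac{\sqrt{u_T}}\delta\lesssim1.$$
The resulting constant does not depend on $t$, and we take $t$ equal to it.

If instead $a_m\le-\Theta_0/2$, then $\Gamma_m=E_m-a_m\ge\Theta_0/2$. Hence $\Gamma_m\ge\Theta_0/2$ for all $m\ge T$.

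Truncation cannot decrease $\Gamma_m=\|\xi\|_n^2-\|\xi-f_m^{\rm h}\|_n^2$, and $\pi_M(f_m^{\rm h})$ remains in the span of the $g_i$. By Cauchy–Schwarz and (5.4),
$$\Theta_0/2\le2\langle\xi,\pi_M(f_m^{\rm h})\rangle_n\lesssim\delta\sqrt{\log n}\,\|\pi_M(f_m^{\rm h})\|.$$
Since $f_\rho$ vanishes on the hidden cells, $\|\pi_M(f_m)-f_\rho\|^2\gtrsim\delta^2/\log^9n$. This proves (2.3).

Finally, suppose that (1.2) held at some $k\ge n$. Then $f_k$ would have bounded coefficients, and $a_k\le16B^2/n$. Proposition 4 with $N=0$ and constant $L$ would give excess error at most $n^{-2/(2+p)+\varepsilon}$. For small $\varepsilon$ this contradicts (2.3), which proves the remark on (1.2) in Section 2. ∎
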